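# Recursive Queries over the Space-Efficient Core of Vadalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piece-wise linear warded sets of tuple-generating dependencies (TGDs) form the space-efficient core of Vadalog. Under such an ontology, every conjunctive query can be rewritten into piece-wise linear Datalog and answered in NLogSpace in data complexity. We ask how much recursion can be allowed in the *query*. We show that a possibly infinite union of constant-free conjunctive queries has such a rewriting under all ontologies of the core if and only if it is equivalent to a finite union. For constant-free Datalog queries definable in monadic or guarded second-order logic, such as conjunctive regular path queries, we obtain a complexity dichotomy: the query is equivalent to a finite union, or it is PTime-hard under some fixed ontology of the core. In the second case, if the query is Boolean, it expresses every Boolean Datalog query as the ontology varies. Finally, the complexity dichotomy does not extend to all of Datalog unless LogCFL = PTime. We exhibit a Datalog query that is not equivalent to a finite union, yet stays in LogCFL under every ontology of the core.

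## 1 Introduction

A knowledge graph management system has two sources of recursion. The ontology derives facts and invents objects, and the query navigates the result along paths of arbitrary length. Over large data, one would like to evaluate both in little space. This paper studies what happens when they are combined.

### 1.1 The Space-Efficient Core

Berger, Gottlob, Pieris and Sallinger [6] dealt with the first source. They identified the class $\mathsf{WARD}\cap\mathsf{PWL}$ of piece-wise linear warded sets of TGDs, which covers most of the Vadalog scenarios that they examined. Under this class, conjunctive queries (CQs) are in NLogSpace in data complexity and have the power of piece-wise linear Datalog. Under arbitrary warded sets, they are PTime-complete and have the power of Datalog. The core contains the class $\mathsf{IL}$ of intensionally linear sets, whose rule bodies have at most one intensional atom.

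### 1.2 Research Challenges

Navigation among database constants can be written into an ontology of the core. Navigation through invented objects in general cannot, since the transitive closure rule is then not warded. It has to be placed in the query, which raises our main question:

*For which queries does the core remain space-efficient?*

Some restriction is needed, as the undecidability proof in [6] splits into an intensionally linear set and a Datalog query. On the other hand, Baget, Bienvenu, Mugnier and Thomazo [3] show that conjunctive regular path queries stay in NLogSpace under TGDs with a single body atom.

That positive result does not carry over to the core. Consider the intensionally linear set

$$
\begin{aligned}
\mathrm{Start}(g,x,y)&\to \mathrm{Req}(g,x,y)\\
\mathrm{Req}(g,x,y),\mathrm{And}(g,g_1,g_2)&\to\exists v\ \mathrm{Req}(g_1,x,v),\mathrm{Req}(g_2,v,y)\\
\mathrm{Req}(g,x,y),\mathrm{Ax}(g)&\to \mathrm{Edge}(x,y).
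\end{aligned}
$$

Its chase unfolds a monotone circuit into a network, with conjunctions in series and disjunctions in parallel. Reachability along Edge then evaluates the circuit. This device is known from combined complexity: Bienvenu and Thomazo [8] simulate alternation in this way, and [7] gives related lower bounds for DL-Lite.

The example settles one query. We want to classify all of them, over schemas of any arity:

1. Is there any truly recursive query that remains rewritable under the whole core?
2. Where rewritability fails, does the complexity rise as well?
3. What remains of the gap in expressive power between the core and arbitrary warded sets?

### 1.3 Summary of Contributions

By a query we mean a possibly infinite union of constant-free CQs. It is *bounded* if it is equivalent to a finite union. All complexity statements concern data complexity.

1. A query is rewritable into piece-wise linear Datalog under all of $\mathsf{WARD}\cap\mathsf{PWL}$ if and only if it is bounded (Theorem 3.1). This needs no complexity assumption.

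2. Every unbounded Datalog query of *finite index* is PTime-hard under some set in $\mathsf{IL}$ (Theorem 4.1). Finite index is a Myhill–Nerode property of all queries definable in guarded second-order logic. The hypothesis cannot be dropped unless LogCFL = PTime (Theorem 5.1). Even without it, no unbounded Datalog query stays in NLogSpace under the whole core, unless LogCFL can be decided in nondeterministic space $o(\log^2 n)$ (Theorem 4.4).

3. Any single unbounded Boolean Datalog query of finite index, combined with sets in $\mathsf{IL}$, expresses all Boolean Datalog queries (Theorem 6.1). For an unbounded Boolean regular path query, the core is therefore exactly as expressive as arbitrary warded sets (Corollary 6.2).

The main tool is the notion of *critical chain*. We show that every unbounded Datalog query has models that split into arbitrarily many consecutive pieces, with interfaces of fixed size, such that the query fails when the two ends are pulled apart.

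The closest precedent is the dissociation of edges by Amarilli and Ceylan [2], who prove that unbounded queries over binary schemas are #P-hard on probabilistic data. We borrow their idea of pulling a model apart until the query fails. Here we need many cuts at once, in any arity. Other related classifications are the dichotomies between first-order definability and LogSpace-hardness for constraint satisfaction [13, 17], and the trichotomy of Lutz and Sabellek [19] for CQs under $\mathcal{EL}$ ontologies. In the latter, all recursion comes from the ontology.

**Roadmap.** Section 2 fixes the terminology. Section 3 introduces critical chains and characterizes rewritability. Section 4 treats complexity, and Section 5 shows why finite index is assumed. Section 6 is about expressive power, and Section 7 lists open problems.

## 2 Preliminaries

**Structures and Queries.** A *structure* is a set of atoms over arbitrary terms. A homomorphism is a map on terms that preserves atoms; we say explicitly which terms it must fix. A *query* $Q$ is a set of non-empty constant-free CQs of the same arity over a finite schema $\mathbf S$. We write $A\models Q(\bar c)$ if some member of $Q$ maps into $A$ with its output tuple going to $\bar c$. This property is preserved by homomorphisms that fix $\bar c$, and it is witnessed by a finite subset of $A$. Datalog queries are constant-free and are identified with their sets of expansions.

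We say that $Q$ has *width* $w\ge1$ if, whenever $I\models Q(\bar c)$, there is a finite $A\models Q(\bar c)$ such that:

- $A$ maps to $I$ fixing $\bar c$, and
- $A$ has a tree decomposition whose bags contain $\bar c$ and have at most $w$ terms.

Unravelling derivation trees shows that every Datalog query has finite width. For a piece-wise linear Datalog query, the decompositions can be taken to be paths (cf. [1, 12]). To see this, follow the recursive atoms of a derivation, and splice in the path decompositions of the other body atoms by induction on the strata.

**Tuple-Generating Dependencies.** A TGD is a constant-free rule $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. Let $\Sigma$ be a finite set of TGDs. Its *affected* positions form the least set that contains the positions of existential variables, and the head positions of every body variable whose body occurrences are all affected. A body variable is *harmless* if it has a non-affected body occurrence. It is *dangerous* if it is not harmless and occurs in the head. We use three classes from [6]:

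- $\Sigma\in\mathsf{WARD}$ if each TGD with dangerous variables has a body atom, its *ward*, that contains them all and shares only harmless variables with the rest of the body.
- $\Sigma\in\mathsf{PWL}$ if no TGD has two body atoms whose predicates are mutually recursive with a predicate of its head.
- $\Sigma\in\mathsf{IL}$ if no body has two intensional atoms, that is, atoms whose predicates occur in some head.

We have $\mathsf{IL}\subseteq\mathsf{WARD}\cap\mathsf{PWL}$.

**Query Answering.** Databases use only predicates that occur in no head. We work with the oblivious chase, which fires every trigger once. The set $\mathsf{cert}(Q,D,\Sigma)$ of certain answers consists of the tuples $\bar c$ of constants with $\mathsf{chase}(D,\Sigma)\models Q(\bar c)$. We write $(\Sigma,Q)$ for the database query $D\mapsto\mathsf{cert}(Q,D,\Sigma)$.

**Proposition 2.1** ([6]). *Let $q$ be a CQ. If $\Sigma\in\mathsf{WARD}$, then $(\Sigma,q)$ is equivalent to a Datalog query. If also $\Sigma\in\mathsf{PWL}$, then it is equivalent to a piece-wise linear Datalog query and is in NLogSpace.*

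**Finite Index.** Fix a finite set $V$ of terms and a tuple $\bar c$ over $V$. For finite structures, let $A\equiv_{V,\bar c}A'$ if

$$A\cup C\models Q(\bar c)\iff A'\cup C\models Q(\bar c)$$

for every finite $C$ that shares only terms of $V$ with $A\cup A'$. The query $Q$ has *finite index* if each of these equivalences has finitely many classes.

Every query definable in guarded second-order logic, and hence every query definable in monadic second-order logic, has finite index. Indeed, there are finitely many types of each quantifier rank, and the type of a union glued along named elements is determined by the types of its parts [9]. This covers monadic Datalog and unions of conjunctive two-way regular path queries (UC2RPQs).

## 3 Recursion in the Query

The goal of this section is the following characterization.

**Theorem 3.1.** *For every query $Q$, the following are equivalent:*

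1. *$Q$ is bounded.*
2. *For every $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$, $(\Sigma,Q)$ is equivalent to a piece-wise linear Datalog query.*
3. *For every $\Sigma\in\mathsf{IL}$, $(\Sigma,Q)$ is equivalent to a piece-wise linear Datalog query.*

Piece-wise linear Datalog is closed under finite unions, so (1) implies (2) by Proposition 2.1. Trivially, (2) implies (3). For the remaining implication, we first extract from $Q$ something that behaves like a long path. We then let the chase wire its pieces in series and in parallel.

### 3.1 Critical Chains

Let $Q$ have width $w$, and fix pairwise disjoint $w$-tuples $\bar x,\bar y,\bar z$ of distinct terms. A *block* is a finite, possibly empty, structure over $\mathbf S$. We call $\bar x$ and $\bar y$ its left and right *interface*, $\bar z$ its *parameters*, and all other terms *private*. Interface terms and parameters need not occur in any atom. A block is *narrow* if it has a tree decomposition in which each bag consists of $\bar x,\bar y,\bar z$ and at most $w$ private terms.

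We write $B(\bar a,\bar b)$ for a copy of $B$ with interfaces $\bar a,\bar b$, the same parameters, and fresh private terms. The *product* $BB'$ is $B(\bar x,\bar v)\cup B'(\bar v,\bar y)$ with $\bar v$ fresh. It is associative up to renaming private terms. The *sum* $B+B'$ is the union of copies of $B$ and $B'$ that share only the parameters.

**Definition 3.2** (Critical Chain). A *critical chain* of length $m\geq2$ consists of narrow blocks $B_1,\dots,B_m$ and a tuple $\bar c$ over $\bar z$ such that

$$B_1\cdots B_m\models Q(\bar c)\qquad\text{and}\qquad B_1\cdots B_{m-1}+B_2\cdots B_m\not\models Q(\bar c).$$

**Lemma 3.3.** *An unbounded query of width $w$ has critical chains of every length $m\geq2$.*

*Proof.* Assume that there is no critical chain of length $m$. We show that $Q$ is bounded. By the sunflower lemma [14], there is a number $h$ such that among any $h$ sets of size at most $w$, repetitions allowed, some $m+2$ have pairwise the same intersection.

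Let $I\models Q(\bar c)$. A *witness* is a structure $A$ with a rooted tree decomposition as in the definition of width. Each node carries a set of atoms over its bag, and the union of these sets is $A$. Give each node $v$ the weight

$$\mu(v)=3^{\sum_{u\text{ child of }v}\mu(u)},$$

and choose a witness whose root has least weight. We claim that all its branches have fewer than $h$ nodes.

Suppose not. Then some branch contains, from the root downwards, distinct nodes $p,p',v_1,\dots,v_m$ whose bags pairwise intersect in the same set $Z$. This set contains $\bar c$.

*Cutting the witness.* Let $T_0$ be the set of all nodes, let $T_i$ be the set of proper descendants of $v_i$ for $0<i<m$, and let $T_m=\emptyset$. Call $T_{i-1}\setminus T_i$ the $i$-th *piece*, and let $B_i$ be the set of atoms that it carries. For $0<i<m$, let $\bar s_i$ list the terms outside $Z$ in the bag of $v_i$. Pad these tuples to length $w$ with fresh terms, and let $\bar s_0,\bar s_m$ be entirely fresh. Up to renaming, $\bar z$ is a padded list of $Z$.

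A term that occurs in bags of pieces $i<j$ lies in the bags of $v_i,\dots,v_{j-1}$. Unless it belongs to $Z$, this forces $j=i+1$ and puts the term in $\bar s_i$. Hence $A=B_1\cdots B_m$, where $B_i$ is read as a block with interfaces $\bar s_{i-1},\bar s_i$.

Each $B_i$ is narrow: take its piece, together with $v_{i-1}$ if $i>1$, and add the interfaces and parameters to every bag. Since this chain is not critical,

$$A'=B_1\cdots B_{m-1}+B_2\cdots B_m\models Q(\bar c).$$

*A lighter witness.* The structure $A'$ maps to $A$ fixing $Z$. We obtain a decomposition of $A'$ in two steps. First, delete the nodes of $T_{m-1}$. Second, attach to $p$, as a new child, a copy of the original subtree rooted at $v_1$. In this copy, the terms outside $Z$ are renamed apart and the root carries no atoms. The result is a tree decomposition because $Z$ is contained in the bags of both $p$ and $v_1$. So $A'$ is a witness.

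Let $u$ be the child of $p$ on the chosen branch. It is a proper ancestor of $v_1$, since $p'$ lies between $p$ and $v_1$. Thus the new child weighs less than $\mu(u)$. The deletion also lowers the weight of $u$, because $T_{m-1}$ contains $v_m$. All weights are powers of 3, so the pruned $u$ and the new child together weigh at most $\frac23\mu(u)$. The weight of $p$ has decreased, and with it the weight of the root. This contradiction proves the claim.

Read as a CQ with output $\bar c$, a witness whose branches have fewer than $h$ nodes can be written with quantifier rank at most $wh$. There are finitely many such CQs up to equivalence, and $Q$ is equivalent to the union of those that imply it. ∎

The weight is needed because $A'$ is usually larger than $A$. The argument is a simple relative of the termination proof for the hydra game [16].

### 3.2 Evaluating Path Systems via the Chase

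A *path system* $\mathcal P$ consists of a finite set of *gates*, a set of *axioms* among them, a set of *triples* of gates, and a *goal* gate $g_0$. The *provable* gates form the least set that contains the axioms, and contains $g$ whenever it contains $g_1,g_2$ for a triple $(g,g_1,g_2)$. Deciding whether the goal is provable is PTime-complete under logspace reductions [10].

**Networks.** We unfold $\mathcal P$ into a possibly infinite directed graph $H(\mathcal P)$. Start with two vertices $s,t$ and the *request* $(g_0,s,t)$. For each request $(g,a,b)$ and each triple $(g,g_1,g_2)$, create a new vertex $e$ and the requests $(g_1,a,e)$ and $(g_2,e,b)$. A request $(g,a,b)$ is an *edge* from $a$ to $b$ if $g$ is an axiom.

Give $s$ the *position* 0, give $t$ the position 1, and place each new vertex $e$ halfway between $a$ and $b$. Only $s$ has position 0, and only $t$ has position 1.

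**Lemma 3.4.** *If $g_0$ is provable, then $H(\mathcal P)$ has a directed path from $s$ to $t$. Otherwise, $s$ and $t$ lie in different components of the underlying undirected graph.*

*Proof.* The first statement follows by induction on proofs. For the second, let $H_\rho$ consist of the edges among a request $\rho=(g,a,b)$ and its descendants. We show, by induction on its length, that a simple undirected path from $a$ to $b$ in $H_\rho$ makes $g$ provable.

If the path is the edge $\rho$, then $g$ is an axiom. Otherwise, note that the parts of $H_\rho$ created by different triples share only $a$ and $b$. So the path lies in $H_{\rho_1}\cup H_{\rho_2}$, where $\rho_1=(g_1,a,e)$ and $\rho_2=(g_2,e,b)$ come from one triple. These two graphs share only $e$, the first avoids $b$, and the second avoids $a$. The path therefore splits at $e$ into two shorter paths, and $g_1,g_2$ are provable. ∎

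The blocks of a critical chain must be used in the right order. Let $m=2^k$ with $k\ge1$. A path system has *height* $k$ if every gate has a *type*, which is a dyadic subinterval of $[0,1]$ of length at least $1/m$, such that:

- the goal has type $[0,1]$;
- in each triple $(g,g_1,g_2)$, the types of $g_1$ and $g_2$ are the left and right halves of the type of $g$;
- every axiom has type $[(i-1)/m,\,i/m]$ for some $i$, called its *index*.

In this case, the positions of $a$ and $b$ in a request $(g,a,b)$ are the endpoints of the type of $g$. Each edge inherits the index of its axiom.

**The Set of TGDs $\Sigma_w$.** The blocks change with $k$, but the ontology must be fixed. We therefore store the blocks in the database and let the ontology build copies of them. Below, $\bar x,\bar y,\bar z,\bar u,\bar v$ are $w$-tuples of variables.

$$
\begin{aligned}
&(1)&\mathrm{Start}(g,\bar z)&\to\exists\bar x\bar y\ \mathrm{Req}(g,\bar x,\bar y,\bar z)\\
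&(2)&\mathrm{Req}(g,\bar x,\bar y,\bar z),\mathrm{And}(g,g_1,g_2)&\to\exists\bar v\ \mathrm{Req}(g_1,\bar x,\bar v,\bar z),\mathrm{Req}(g_2,\bar v,\bar y,\bar z)\\
&(3)&\mathrm{Req}(g,\bar x,\bar y,\bar z),\mathrm{Root}(g,n)&\to\exists\bar u\ \mathrm{Bag}(n,\bar x,\bar y,\bar z,\bar u)\\
&(4)&\mathrm{Bag}(n,\bar x,\bar y,\bar z,\bar u),\mathrm{Child}_\pi(n,n')&\to\exists\bar u'\ \mathrm{Bag}(n',\bar x,\bar y,\bar z,\bar u^\pi)\\
&(5)&\mathrm{Bag}(n,\bar x,\bar y,\bar z,\bar u),\mathrm{Emit}_\alpha(n)&\to\alpha.
\end{aligned}
$$

Here $\alpha$ ranges over the $\mathbf S$-atoms in the variables $\bar x,\bar y,\bar z,\bar u$, and $\pi$ over the partial injections on $\{1,\dots,w\}$. The $j$-th entry of $\bar u^\pi$ is $u_{\pi(j)}$ if $\pi(j)$ is defined, and the existential variable $u'_j$ otherwise. All named predicates are new. The set $\Sigma_w$ is finite, belongs to $\mathsf{IL}$, and depends only on $w$ and $\mathbf S$.

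**The Database $D(\mathcal P)$.** Fix a critical chain $B_1,\dots,B_m,\bar c$ of length $m=2^k$, with disjoint rooted decompositions showing that its blocks are narrow. List the private terms of each bag in a $w$-tuple, padded with fresh terms. Treat gates, decomposition nodes and parameters as distinct constants. For $\mathcal P$ of height $k$, the database $D(\mathcal P)$ contains:

- $\mathrm{Start}(g_0,\bar z)$, and an And-fact for each triple;
- $\mathrm{Root}(g,n)$ if $g$ is an axiom of index $i$ and $n$ is the root of the decomposition of $B_i$;
- $\mathrm{Child}_\pi(n,n')$ if $n'$ is a child of $n$, where $\pi(j)=l$ exactly when the $j$-th private term of $n'$ is the $l$-th private term of $n$;
- $\mathrm{Emit}_\alpha(n)$ if $\alpha$ becomes an atom of the block of $n$ when $\bar u$ is replaced by the private terms of $n$.

**Lemma 3.5.** *If $\mathcal P$ has height $k$, then $\bar c\in\mathsf{cert}(Q,D(\mathcal P),\Sigma_w)$ if and only if $g_0$ is provable.*

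*Proof.* TGDs (1) and (2) generate the requests, representing each vertex $a$ by its own tuple $\bar a$ of nulls. For each edge of index $i$ from $a$ to $b$, TGDs (3)–(5) generate a copy $B_i(\bar a,\bar b)$. Indeed, each private term receives a null at the topmost node that contains it, and this null is passed down. No other $\mathbf S$-atoms are generated.

If $g_0$ is provable, the directed path of Lemma 3.4 has edges of indices $1,\dots,m$, in this order. So the chase contains a copy of $B_1\cdots B_m$.

Suppose that $g_0$ is not provable. Every edge of index $m$ ends in $t$, so the component of $s$ has no such edge. Every edge of index 1 starts in $s$, so the other components have no such edge. Map the component of $s$ to $B_1\cdots B_{m-1}$ and all other components to $B_2\cdots B_m$, sending each vertex to the interface given by its position. This maps the $\mathbf S$-part of the chase to $B_1\cdots B_{m-1}+B_2\cdots B_m$ and fixes $\bar z$. Hence the chase does not satisfy $Q(\bar c)$. ∎

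### 3.3 Proof of Theorem 3.1

Assume (3). Taking $\Sigma=\emptyset$ shows that $Q$ is equivalent to a Datalog query, so it has some width $w$. Suppose that $Q$ is unbounded. By (3), $(\Sigma_w,Q)$ is a piece-wise linear Datalog query. Its answers therefore have witnesses with path decompositions of some fixed bag size $r$. We contradict this with a pathwidth argument in the style of [1, 19].

For $k\ge1$, take a critical chain of length $2^k$ from Lemma 3.3. Let $\mathcal P_k$ be the path system of height $k$ with exactly one gate of each type and with all permitted triples and axioms. Its goal is provable. By Lemma 3.5, there is a database $A$ with $\bar c\in\mathsf{cert}(Q,A,\Sigma_w)$, a path decomposition of bag size at most $r$, and a homomorphism $f:A\to D(\mathcal P_k)$ fixing $\bar c$.

Define a path system $\mathcal P'$ of height $k$ as follows. Its gates are the terms that $f$ sends to gates, typed by their images. All gates of type $[0,1]$ are merged into one goal. The triples are the And-facts of $A$, and the axioms are all gates whose type has length $2^{-k}$.

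The map that sends each such term to its gate in $\mathcal P'$, and agrees with $f$ elsewhere, is a homomorphism $A\to D(\mathcal P')$ fixing $\bar c$. Thus $\bar c\in\mathsf{cert}(Q,D(\mathcal P'),\Sigma_w)$, and the goal of $\mathcal P'$ is provable by Lemma 3.5.

A proof of this goal is a complete binary tree of height $k$. Its nodes have distinct types, and each parent occurs with its children in an And-fact of $A$. (For the root, take the term of $A$ in the topmost And-fact.) So the Gaifman graph of $A$ contains this tree. Complete binary trees have unbounded pathwidth, which gives a contradiction for large $k$. ∎

## 4 Complexity Analysis

Theorem 3.1 rules out a rewriting. We now turn to arbitrary algorithms.

**Theorem 4.1.** *Let $Q$ be a Datalog query of finite index.*

1. *If $Q$ is bounded, then $(\Sigma,Q)$ is in NLogSpace for every $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$.*
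2. *Otherwise, $(\Sigma,Q)$ is PTime-hard under logspace reductions for some $\Sigma\in\mathsf{IL}$.*

Boundedness is decidable for UC2RPQs [4] and for monadic Datalog [11], so for these languages one can decide which case applies. Part (1) follows from Proposition 2.1.

### 4.1 Queries of Finite Index

To prove part (2), we pump a critical chain. Let $Q$ be an unbounded Datalog query of finite index. We write $\equiv$ for $\equiv_{V,\bar c}$, where $V$ consists of $\bar x,\bar y,\bar z$ and $\bar c$ is a tuple over $\bar z$.

Consider a copy of a block in a finite structure, with private terms that occur nowhere else. By definition, replacing it by a copy of an equivalent block does not affect $Q(\bar c)$. In particular, $\equiv$ is compatible with products.

**Lemma 4.2.** *There are blocks $L,E,R$ and a tuple $\bar c$ over $\bar z$ such that $EE\equiv E$, $\,LER\models Q(\bar c)$, and $LE+ER\not\models Q(\bar c)$.*

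*Proof.* Take a critical chain of length $m$, and colour each pair $i<j$ in $\{2,\dots,m\}$ by the class of $B_i\cdots B_{j-1}$. There are finitely many choices of $\bar c$, so the number of colours is bounded independently of $m$. For large $m$, Ramsey's theorem gives $i<j<l$ whose three pairs have the same colour.

Put $E=B_i\cdots B_{j-1}$ and $E'=B_j\cdots B_{l-1}$. Then $EE\equiv EE'\equiv E$. Let $L=B_1\cdots B_{i-1}$ and $R=B_j\cdots B_m$. The product $LER$ is the whole chain, while $LE+ER$ embeds into $B_1\cdots B_{m-1}+B_2\cdots B_m$ fixing $\bar z$. ∎

For an arbitrary path system $\mathcal P$, give each vertex $a$ of $H(\mathcal P)$ its own tuple $\bar a$. Let $H^*(\mathcal P)$ consist of a copy $E(\bar a,\bar b)$ for every edge from $a$ to $b$, together with $L(\bar s',\bar s)$ and $R(\bar t,\bar t')$, where $\bar s',\bar t'$ are fresh.

**Lemma 4.3.** *$H^*(\mathcal P)\models Q(\bar c)$ if and only if $g_0$ is provable.*

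*Proof.* If $g_0$ is provable, then $H^*(\mathcal P)$ contains $LE^nR$ for some $n\ge1$. This satisfies $Q(\bar c)$ because $E^n\equiv E$.

Suppose that $g_0$ is not provable but $Q(\bar c)$ holds. Then it already holds in the part formed by $L$, $R$ and finitely many edges. Choose $n$ so that the positions of their endpoints are multiples of $1/n$. On each edge from position $i/n$ to position $j/n$, replace $E$ by $E^{j-i}$. The query remains true.

By Lemma 3.4, $s$ and $t$ are in different components. Following the positions, we map $L$ and the component of $s$ to $LE^n$, and everything else to $E^nR$. Hence $LE^n+E^nR\models Q(\bar c)$. Replacing both copies of $E^n$ by $E$ contradicts Lemma 4.2. ∎

*Proof of Theorem 4.1(2).* Read blocks as conjunctions, with all their terms as variables. Let $\Sigma$ consist of TGD (2) and

$$
\begin{aligned}
\mathrm{Start}(g,\bar z)&\to L(\bar x',\bar x),\ \mathrm{Req}(g,\bar x,\bar y,\bar z),\ R(\bar y,\bar y')\\
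\mathrm{Req}(g,\bar x,\bar y,\bar z),\mathrm{Ax}(g)&\to E(\bar x,\bar y),
\end{aligned}
$$

where variables that occur only in a head are existentially quantified. Then $\Sigma\in\mathsf{IL}$. Given $\mathcal P$, store its triples, its axioms and $\mathrm{Start}(g_0,\bar z)$ in a database. The $\mathbf S$-part of the chase is $H^*(\mathcal P)$, so Lemma 4.3 gives the reduction. ∎

### 4.2 Arbitrary Datalog Queries

Without finite index, we have no control over the size of critical chains. They still yield a conditional lower bound. The classical space bound for context-free languages, and thus for LogCFL, is $O(\log^2n)$ [18]. We know of no better bound for nondeterministic machines.

**Theorem 4.4.** *Let $Q$ be an unbounded Datalog query. If $(\Sigma,Q)$ is in NLogSpace for every $\Sigma\in\mathsf{IL}$, then every language in LogCFL is accepted in nondeterministic space $o(\log^2n)$.*

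*Proof.* A language in LogCFL has logspace-uniform semi-unbounded circuits of polynomial size and logarithmic depth [23]. After layering, layer 0 consists of input literals, and each gate of layer $j+1$ is a disjunction of conjunctions of two gates of layer $j$.

Since $Q$ is decidable, exhaustive search finds critical chains of lengths $2,4,8,\dots$, with their decompositions. Run this search for $\log n$ steps, and let $2^{k}$ be the last length reached, with the first chain hard-wired. By Lemma 3.3, $k=k(n)$ tends to infinity. Pad the circuit so that its depth is a multiple of $k$.

A gate $g$ of layer $j+k$ is true exactly when the goal $(g,[0,1])$ is provable in the following path system $\mathcal P$ of height $k$. Its gates are the pairs $(g',J)$, where $g'$ is in layer $j+i$, $0\le i\le k$, and $J$ is a dyadic interval of length $2^{i-k}$. Its triples follow the conjunctions of the circuit. Its axioms are the pairs in which $g'$ is a true gate of layer $j$.

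The database $D(\mathcal P)$ has polynomial size. Membership of a fact in it can be decided in logarithmic space from the value of at most one gate of layer $j$.

NLogSpace is closed under complement [15, 22]. So $(\Sigma_w,Q)$ is decided by a nondeterministic logspace machine in which every run aborts or answers correctly, and some run answers. By Lemma 3.5, running this machine on $D(\mathcal P)$ evaluates $g$. We supply its input on demand, evaluating gates of layer $j$ recursively. The recursion has depth $O(\log n/k)$ and uses space $O(\log n)$ per level, for a total of $O(\log^2n/k(n))$. ∎

### 4.3 Regular Path Queries

A *walk* is a non-empty sequence of consecutive steps along binary atoms, each traversed forwards or backwards. Its *label* is the resulting word of predicates and inverse predicates. A *two-way regular path query* (2RPQ) asks for a walk whose label is in a given regular language. Each endpoint is either an output variable or existentially quantified. For these queries, Theorem 4.1 is tight.

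**Theorem 4.5.** *If $Q$ is a 2RPQ and $\Sigma\in\mathsf{WARD}$, then $(\Sigma,Q)$ is equivalent to a Datalog query, and hence is in PTime.*

We describe the walks of the chase by a grammar. This adapts the path summaries used in [3, 8] for TGDs with one body atom. As an endpoint of a walk, the symbol $*$ stands for an arbitrary term.

**Lemma 4.6.** *Fix $\Sigma\in\mathsf{WARD}$. For every database $D$ there is a context-free grammar $\mathcal G_D$, with productions of the forms $X\to a$, $X\to Y$ and $X\to YZ$, such that:*

1. *for all $p,q\in\mathsf{dom}(D)\cup\{*\}$, a nonterminal $W_{p,q}$ generates exactly the labels of the walks from $p$ to $q$ in $\mathsf{chase}(D,\Sigma)$;*
2. *each nonterminal consists of a tag from a fixed finite set and a tuple over $\mathsf{dom}(D)$ of bounded length;*
3. *the productions are defined by fixed Datalog queries over $D$, and can be recognized in NLogSpace if $\Sigma\in\mathsf{PWL}$.*

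*Proof.* As in [6], we may assume that heads are single atoms. Let $\top$ be a new nullary atom, and regard it as the ward of every TGD without dangerous variables. The *side* of a TGD is its body without the ward, viewed as a CQ that outputs its harmless variables. An empty side is true.

Build a tree $\mathcal F$ of atoms with root $\top$, which has the facts of $D$ as children. In addition, a node labelled $\alpha$ has a child for each TGD and each assignment $h$ to its ward variables and harmless variables such that:

- $h$ sends the ward to $\alpha$ and all harmless variables to constants, and
- $h$ sends the output tuple of the side to a certain answer of the side.

This child is labelled by the image of the head under $h$, with fresh nulls for the existential variables.

The atoms of $\mathcal F$ other than $\top$ map to the chase, fixing constants. This follows by induction on depth: ward and side share only harmless variables, so the image of $\alpha$ and a match of the side combine into a trigger.

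Conversely, $\mathcal F$ is a model of $D$ and $\Sigma$. Its nulls occur only at affected positions, so a match of a body sends harmless variables to constants. Composing the match with the map to the chase shows that it gives a certain answer of the side. The required child therefore exists. Thus $\mathcal F$ and the chase are homomorphically equivalent, and we may consider walks in $\mathcal F$.

In $\mathcal F$, the nodes containing a given null are connected, and the subtree at a node is determined by its label up to renaming nulls. A *port* of $\alpha$ is a null of $\alpha$, a constant of $D$, or $*$. The nonterminals are the triples $[\alpha,p,q]$, up to renaming nulls, where $p,q$ are ports of $\alpha$. The productions are:

- $[\alpha,p,q]\to a$, if $\alpha$ is a step from $p$ to $q$ with label $a$;
- $[\alpha,p,q]\to[\alpha,p,r]\,[\alpha,r,q]$, for every port $r\neq *$ of $\alpha$;
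- $[\alpha,p,q]\to[\beta,p,q]$, if $\beta$ is a child of $\alpha$ and $p,q$ are ports of both.

Every word generated by $[\alpha,p,q]$ labels a walk from $p$ to $q$ in the subtree at $\alpha$. For the converse, take such a walk and fix a node for each of its steps. We use induction on the length of the walk, and then on the depth of its first step below $\alpha$.

If an inner term of the walk is a port of $\alpha$, split the walk there. If the walk is the single step $\alpha$, use the first production. Otherwise, all inner terms are nulls outside $\alpha$, so by connectedness all steps lie in the subtree of one child $\beta$. An endpoint that is a null of $\alpha$ then also occurs in $\beta$, and the third production applies.

Setting $W_{p,q}=[\top,p,q]$ gives (1). There are finitely many patterns of nulls in an atom, which gives (2). Once the patterns are fixed, a production requires only equalities between constants, membership in $D$ or $\mathsf{dom}(D)$, and at most one certain answer of a side. So (3) follows from Proposition 2.1. ∎

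*Proof of Theorem 4.5.* Fix a finite automaton for $Q$. The triples $(X,e,e')$ such that $X$ generates a word leading from state $e$ to state $e'$ form the least set closed under the productions of $\mathcal G_D$. By Lemma 4.6, a Datalog program computes this set. The answers are read off from the nonterminals $W_{p,q}$. ∎

## 5 A Justified Hypothesis

In view of Theorem 4.4, one might expect every unbounded Datalog query to become PTime-hard. This is false unless LogCFL = PTime.

**Theorem 5.1.** *There is an unbounded Boolean Datalog query $Q_{\mathrm{rep}}$ such that $(\Sigma,Q_{\mathrm{rep}})$ is in LogCFL for every $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$.*

The reduction of Section 4.1 uses exponentially long paths. A warded chase can produce such paths only by repeating itself, and our query detects the repetition.

Let $\Delta$ be a set of ten binary predicates. A *repeat* is a word $uvu$ over $\Delta$ with $u$ non-empty and $|v|\le2^{|u|}$. In particular, every square $uu$ with $u$ non-empty is a repeat. The query $Q_{\mathrm{rep}}$ asks whether some walk is labelled by a repeat.

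**The Query Is in Datalog.** Let Dom collect the active domain. Let $\mathrm{Near}(x,y)$ hold if $x=y$ is in Dom, or if $F(x,y)$ holds for some $F\in\Delta$. Add, for each $F\in\Delta$, the rules

$$
\begin{aligned}
\mathrm{Dom}(a),\mathrm{Dom}(b),\mathrm{Near}(x,y)&\to T(a,a,b,b,x,y)\\
F(a,a_1),F(b,b_1),T(a_1,a',b_1,b',x,z),T(a_1,a',b_1,b',z,y)&\to T^+(a,a',b,b',x,y)\\
T^+(a,a',b,b',x,y)&\to T(a,a',b,b',x,y)\\
T^+(a,a',b,b',a',b)&\to\mathrm{Goal}.
\end{aligned}
$$

Allow empty walks for the moment. Then $T(a,a',b,b',x,y)$ holds exactly when some $u\in\Delta^*$ labels walks from $a$ to $a'$ and from $b$ to $b'$, and a $\Delta$-walk of length at most $2^{|u|}$ leads from $x$ to $y$. The same holds for $T^+$ with $u$ non-empty. For completeness, halve the walk from $x$ to $y$. For soundness, the two $T$-atoms of the second rule may be witnessed by different words, and we keep the longer one. So the program defines $Q_{\mathrm{rep}}$.

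**The Query Is Unbounded.** We need arbitrarily long words with no repeat as a factor. Words of this kind go back to Beck [5], and we use the counting method of [20].

Let $f_n$ be the number of repeat-free words of length $n$, so $f_0=1$. We show $f_n\ge4f_{n-1}$ by induction. Appending a letter to a repeat-free word gives either a repeat-free word or one that ends in a repeat $uvu$. In the second case, with $j=|u|$, the word is determined by $|v|$ and by its repeat-free prefix of length $n-j$. Hence

$$f_n\ \ge\ 10f_{n-1}-\sum_{j=1}^{n}(2^j+1)f_{n-j}\ \ge\ \Big(10-\sum_{j\ge1}(2^j+1)4^{1-j}\Big)f_{n-1}\ =\ \tfrac{14}{3}f_{n-1}.$$

Suppose that $Q_{\mathrm{rep}}$ is equivalent to a union of CQs with at most $\ell$ atoms each. Evaluating it on directed paths shows that every word containing a repeat contains one of length at most $\ell$. A sufficiently long repeat-free word has the same factor of length $\ell$ starting at two positions. Doubling the segment between these positions creates a square, but no new factor of length at most $\ell$. This is a contradiction.

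**The Upper Bound.** Fix $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$. Given $D$, let $K$ be the set of words over $\Delta$ generated by $W_{*,*}$ in $\mathcal G_D$. This set is closed under non-empty factors, and we must decide whether it contains a repeat. Let $N$ be the number of nonterminals, and let $d\ge2$ be least such that $M:=2^d>2dN^2$. Then $M$ is polynomial in $|D|$.

**Lemma 5.2.** *If $K$ contains a word of length $M$, then it contains a repeat.*

*Proof.* Eliminate unit productions, which needs no new nonterminals, and take a parse tree of the word. If a nonterminal occurs twice on a branch, pumping produces a square. So assume that each branch has at most $N$ nonterminal nodes.

Call a node *heavy* if its yield has length at least $d$. Every letter lies below a non-heavy child of a heavy node. There are therefore at least $M/(2d)>N^2$ heavy nodes. Each lies on the branch to a lowest heavy node, so there are more than $N$ lowest heavy nodes. Two of them carry the same nonterminal, and their yields are disjoint.

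Replace the longer of these yields by the shorter one, $u$. The result is a word of $K$ of length at most $M$ with a factor $uvu$, and $|v|\le2^d\le2^{|u|}$. ∎

A repeat $uvu$ of length less than $M$ with $|u|>d$ has a prefix $u'v'u'$ with $|u'|=d$. This prefix is again a repeat, since $|v'|<2^d$. Consequently, $K$ contains a repeat if and only if it contains a word of length $M$, or a repeat $uvu$ of length less than $M$ with $|u|\le d$. These words are accepted by a logspace-constructible nondeterministic automaton of polynomial size, which stores $u$, $|v|$ and the current position.

An alternating logspace machine now guesses a derivation of such a word from the top down. It stores a nonterminal and two automaton states, branches universally at binary productions, and verifies each production by an NLogSpace computation. The word has at most $M$ letters, and chains of unit productions can be kept shorter than $N$. So an accepting computation tree of polynomial size suffices. Alternating logspace machines with polynomial tree size accept exactly LogCFL [21], and Theorem 5.1 follows. ∎

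## 6 Expressive Power

With CQs, the core has the power of piece-wise linear Datalog. A single unbounded query of finite index suffices to recover non-linear recursion in full.

**Theorem 6.1.** *Let $Q$ be an unbounded Boolean Datalog query of finite index over $\mathbf S$. For every Boolean Datalog query $\Pi$ over a database schema $\mathbf S'$ disjoint from $\mathbf S$, there is $\Sigma\in\mathsf{IL}$ such that $(\Sigma,Q)$ and $\Pi$ agree on all databases over $\mathbf S'$.*

*Proof.* We may assume that $\Pi$ has a nullary predicate Goal and exactly two body atoms per rule: split long bodies and repeat single atoms. A database $D$ then determines a path system $\mathcal P_D$. Its gates are the ground atoms over $\mathsf{dom}(D)$, its axioms are the facts of $D$, and its triples are the ground instances of the rules. The gate Goal is provable exactly when $\Pi$ holds in $D$.

Take $L,E,R$ from Lemma 4.2. For an atom $\alpha=P(\bar t)$, write $\mathrm{Req}[\alpha](\bar x,\bar y)$ for $\mathrm{Req}_P(\bar t,\bar x,\bar y,\bar z)$. Let $\Sigma$ consist of the TGDs

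$$
\begin{aligned}
\gamma&\to L(\bar x',\bar x),\ \mathrm{Req}[\mathrm{Goal}](\bar x,\bar y),\ R(\bar y,\bar y')\\
\mathrm{Req}[\alpha](\bar x,\bar y),\ \delta&\to\mathrm{Req}[\alpha_1](\bar x,\bar v),\ \mathrm{Req}[\alpha_2](\bar v,\bar y)\\
\mathrm{Req}[\gamma](\bar x,\bar y),\ \gamma&\to E(\bar x,\bar y).
\end{aligned}
$$

Here $\gamma$ ranges over the $\mathbf S'$-atoms with distinct variables, and $\alpha_1,\alpha_2\to\alpha$ over the rules of $\Pi$. The conjunction $\delta$ ranges over all ways of placing each variable of that rule in an $\mathbf S'$-atom whose other arguments are fresh. Variables that occur only in a head are existential, including $\bar z$ in the first TGD. Up to renaming variables, this is a finite set in $\mathsf{IL}$.

The conjunctions $\delta$ let the rule variables range over $\mathsf{dom}(D)$. For non-empty $D$, the chase thus builds $H^*(\mathcal P_D)$, except that the initial request and the expansion of a request by a triple may be performed several times. Identifying these duplicates shows that the $\mathbf S$-part of the chase is homomorphically equivalent to $H^*(\mathcal P_D)$. Lemma 4.3 now applies. On the empty database, both queries are false. ∎

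Together with Theorem 4.5, this gives an exact characterization.

**Corollary 6.2.** *Let $Q$ be an unbounded Boolean 2RPQ, and let $\mathsf C$ be any of $\mathsf{IL}$, $\mathsf{WARD}\cap\mathsf{PWL}$ and $\mathsf{WARD}$. Over database schemas disjoint from that of $Q$, the queries $(\Sigma,Q)$ with $\Sigma\in\mathsf C$ are exactly the Boolean Datalog queries.*

For instance, with the single query $\mathrm{Source}\cdot\mathrm{Edge}^*\cdot\mathrm{Target}$, piece-wise linearity places no restriction on what a warded ontology can express.

## 7 Future Work

Three questions remain open.

1. Is every unbounded Datalog query LogCFL-hard under some ontology of the core? Theorem 4.4 gives only a weaker, conditional lower bound.

2. Does Theorem 4.1 hold for queries of finite index outside Datalog? Our construction of critical chains needs finite width.

3. We classified each query against the worst ontology of the core. For a system such as Vadalog, the dual problem also matters: which ontologies of the core keep all regular path queries in NLogSpace?

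## References

[1] F. Afrati, S. Cosmadakis. Expressiveness of restricted recursive queries. STOC 1989.

[2] A. Amarilli, İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. LMCS 18(1), 2022.

[3] J.-F. Baget, M. Bienvenu, M.-L. Mugnier, M. Thomazo. Answering path queries under linear and guarded existential rules. JAIR 86, Article 41, 2026.

[4] P. Barceló, D. Figueira, M. Romero. Boundedness of conjunctive regular path queries. ICALP 2019.

[5] J. Beck. An application of Lovász local lemma: there exists an infinite 01-sequence containing no near identical intervals. In *Finite and Infinite Sets*, 1984.

[6] G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. arXiv:1809.05951; PODS 2019; ACM TODS 47(1), 2022.

[7] M. Bienvenu, M. Ortiz, M. Šimkus. Regular path queries in lightweight description logics: complexity and algorithms. JAIR 53, 2015.

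[8] M. Bienvenu, M. Thomazo. On the complexity of evaluating regular path queries over linear existential rules. RR 2016.

[9] M. Bodirsky, S. Knäuer, S. Rudolph. Datalog-expressibility for monadic and guarded second-order logic. ICALP 2021; arXiv:2010.05677.

[10] S. A. Cook. An observation on time-storage trade off. JCSS 9(3), 1974.

[11] S. Cosmadakis, H. Gaifman, P. Kanellakis, M. Vardi. Decidable optimization problems for database logic programs. STOC 1988.

[12] V. Dalmau. Linear Datalog and bounded path duality of relational structures. LMCS 1(1), 2005.

[13] L. Dorochko, M. Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.

[14] P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc. 35, 1960.

[15] N. Immerman. Nondeterministic space is closed under complementation. SIAM J. Comput. 17(5), 1988.

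[16] L. Kirby, J. Paris. Accessible independence results for Peano arithmetic. Bull. London Math. Soc. 14, 1982.

[17] B. Larose, P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. TCS 410(18), 2009.

[18] P. M. Lewis, R. E. Stearns, J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. SWCT 1965.

[19] C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. Artif. Intell. 308, 2022.

[20] M. Rosenfeld. Another approach to non-repetitive colorings of graphs of bounded degree. Electron. J. Combin. 27(3), 2020.

[21] W. L. Ruzzo. Tree-size bounded alternation. JCSS 21(2), 1980.

[22] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. Acta Inform. 26, 1988.

[23] H. Venkateswaran. Properties that characterize LOGCFL. JCSS 43(2), 1991.
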